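\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\game}{\ensuremath{1{:}n}}
\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1.}}

\title{When an Uncommitted Master Never Has to Verify:\\
Thresholds for Reliable Computing under Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A master sends a task to $n$ rational workers and, unless it verifies their answers, accepts and rewards the majority. We ask how reliable this is when verification is costly and the master cannot commit to it. We use the model of Fern\'andez Anta, Georgiou and Mosteiro, in which colluding groups act as units, different groups randomize independently, and all cheaters return the same answer.

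Let $c$ be the cost of the task, $S>c$ the reward, $V>0$ the cost of verifying, and $D$ the damage caused by a wrong result. Put $t=(1-c/S)/2$. We prove that, if no group holds a majority and $V<(3t^2-2t^3)D$, the game has exactly one Nash equilibrium: every worker is honest and the master never verifies. If the master sees the answers before deciding, every sequential equilibrium has this outcome as soon as there are two groups, and $V<tD$ suffices when reward plus fine exceeds $2c$. Both constants are best possible for three workers. With the same payments and $c>0$, a committed master must spend $\Omega(V)$ to make honesty the only equilibrium. Under the same bounds on $V$, a master that commits only to a minimum verification rate achieves this under arbitrary collusion at cost $O(1+\sqrt V)$.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Incentive schemes for outsourced computation usually rest on a promise to check some of the results. The promise is hard to keep: if it deters all cheating, then every check is wasted. A master that checks only when checking pays therefore seems bound to tolerate some cheating.

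Fern\'andez Anta, Georgiou and Mosteiro~\cite{FGM} meet this difficulty in their Game~\game, in which the master is a player alongside $n$ possibly colluding workers. They conclude that this game can enforce honesty only if verification is free~\cite[Section 3.4]{FGM}, and they exclude it from both of their applications. The mechanisms in their main theorems use Game $0{:}n$ instead, where the probability of verifying is fixed beforehand.

We ask what the equilibria of the excluded game are when verification is not free. Under majority rewards, and in a wide range of parameters, it turns out to be the better game. The reason is that \emph{cheating cannot be rare in equilibrium}. A cheater is paid only if the majority is wrong, and we show that independent minority groups can make cheating worthwhile for each other only by making the majority wrong with probability bounded away from zero. A master facing that much risk would always verify, and then nobody would cheat. Only the honest equilibrium is left, and in it the master has no reason to verify.

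\paragraph{Background and Prior/Related Work.}
The closest work is~\cite{FGM}, from which we take the game, the payoffs, the form of collusion, and the use of utility differentials. Its analysis of Game~\game\ carries over the lower bounds on the verification probability from Game $0{:}n$, and so passes over equilibria in which the master never verifies. Its conclusion does hold when computing is costly and one group has a majority (Claim~\ref{cl:limits}). Yurkewych et al.~\cite{YLR} and Pham et al.~\cite{PKC} optimize committed combinations of auditing and redundancy. Recent work on the worst equilibria of audit games also lets the auditor commit~\cite{DYZ}.

Honesty without verification on the equilibrium path is known to be attainable by other means. Belenkiy et al.~\cite{Bel} and Zhang and Wang~\cite{ZW} prescribe that disagreements be resolved, and they give extra pay to workers who expose a cheater. Dong et al.~\cite{Dong} do so for two workers, with deposits large enough to cover the arbiter's fee. Our first theorem has no bounties and allows the fine to be zero. Its master does not even look for disagreements before deciding whether to verify.

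Uncommitted checking typically leads to mixed equilibria with undetected cheating. This appears in the economics of auditing~\cite{Khalil} and in the \emph{verifier's dilemma} of Luu et al.~\cite{Luu}. Mamageishvili and Felten~\cite{MF} compute the resulting failure probability for one prover and several validators. Known remedies keep the checker active by planting errors or flags~\cite{Rahman,TR,ZCZ}. We do not contradict the impossibility results of~\cite{MF,ZCZ}: we have several provers, and we let the checker stay idle. Rewards for agreement, on their own, leave an equilibrium without effort~\cite{CS}. Gao et al.~\cite{GWL} show, in a peer-prediction model, that such rewards do not lower the committed checking rate needed to make honesty the workers' best equilibrium.

The general idea that a designer who best-responds can destroy unwanted equilibria comes from implementation with the planner as a player~\cite{BCS}. Our proofs use the Erd\H{o}s--Ko--Rado theorem~\cite{EKR} and the log-odds weights of optimal voting~\cite{NP}. To our knowledge, the uniqueness theorems below and their thresholds are new.

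\paragraph{Framework.}
There is one task and one round. The workers are partitioned into groups. Each group either computes the task once and shares the result, or returns a wrong answer that is common to all cheaters. Groups randomize independently. A master that verifies rewards the honest workers and fines the others. Otherwise it accepts the majority answer and rewards only the majority; this is reward model $R_{\rm m}$ of~\cite{FGM}. A \emph{blind} master decides whether to verify independently of the answers, as in~\cite{FGM}. An \emph{informed} master first sees which workers agree. As in~\cite{FGM}, we analyze each fixed partition and look for an outcome that does not depend on it.

\paragraph{Contributions.}
Let $c,S,V,D,t$ be as in the abstract, let $P\ge0$ be the fine, and let $h(s)=3s^2-2s^3$.

\parhead{1}
For a blind master, if no group has a majority and $0<V<\max\{h(t),\,t-\sqrt{2/n}\}\,D$, then honesty without verification is the unique Nash equilibrium (Theorem~\ref{th:blind}). The proof rests on a sharp inequality for weighted majorities (Lemma~\ref{le:cubic}).

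\parhead{2}
For an informed master, if there are at least two groups and $0<V<h(t)D$, every sequential equilibrium has this outcome. One group may contain all workers but one. If $S+P>2c$, the range extends to $V<tD$ (Theorem~\ref{th:informed}).

\parhead{3}
The constants $h(t)$ for the blind master and $t$ for the informed master are optimal at $n=3$. For the blind master the optimal constant tends to $t$ as $n$ grows. If $c>0$, the restrictions on the groups are necessary (Claims~\ref{cl:sharp} and~\ref{cl:limits}).

\parhead{4}
If the master commits to a minimum verification rate and remains free to exceed it, all restrictions on the groups disappear. For fixed payments, $c>0$ and $V<h(t)D$, its expected cost is $O(1+\sqrt V)$ (Theorem~\ref{th:cost}). The always-correct mechanisms of~\cite{FGM} cost $\Omega(V)$. So does every fully committed rule that makes honesty the unique equilibrium with these payments.

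\paragraph{Paper Structure.}
Section~\ref{sec:def} fixes the model. Section~\ref{sec:eq} proves the inequalities and determines the equilibria. Section~\ref{sec:mech} applies them to the two scenarios of~\cite{FGM}, and Section~\ref{sec:conc} discusses limitations and open questions.

\section{Definitions}\label{sec:def}

\paragraph{Game Definition.}
The number $n$ of workers is odd. The groups have sizes $k_1,\dots,k_\ell\ge1$, with sum $n$. Group $i$ is a \emph{majority group} if $k_i>n/2$. A pure profile of the groups is a vector $x\in\{0,1\}^\ell$, where $x_i=1$ means that group $i$ cheats. Its complement is $\bar x=\mathbf 1-x$. Let $F(x)=\sum_i k_ix_i$, and let $f(x)$ be the indicator of $F(x)>n/2$.

In a mixed profile $q\in[0,1]^\ell$, the $x_i$ are independent and $\Pr[x_i=1]=q_i$. For a function $\phi$ on $\{0,1\}^\ell$ we write $\phi(q)$ for its expectation, and
\[
\phi_i(q)=\phi(q_1,\dots,q_{i-1},\tfrac12,q_{i+1},\dots,q_\ell).
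\]

An informed master observes the \emph{split} $\{x,\bar x\}$: it sees who agrees with whom, but not who is right. A blind master observes nothing. To cover partial commitment in the same proofs, we allow a \emph{floor} $p_0\in[0,1)$. With probability $p_0$ verification is automatic, and otherwise the master chooses whether to verify \emph{voluntarily}. Game~\game\ of~\cite{FGM} is the blind game with $p_0=0$.

Let $u(x)$ be the probability that no verification takes place at $x$. It is constant for a blind master, and $u(x)=u(\bar x)$ for an informed one. A wrong answer is accepted at $x$ with probability $r(x)=u(x)f(x)$.

\paragraph{Equilibrium Definition.}
For the blind master we use mixed Nash equilibrium. For the informed master we use sequential equilibrium~\cite{KW}. Here this means that each group best-responds and that, at every split, the master best-responds to a belief about which of the two profiles occurred. These beliefs must be the limits of the Bayesian posteriors along one sequence of profiles in $(0,1)^\ell$ converging to $q$.

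\paragraph{Payoffs Definition.}
Table~\ref{tab} lists the parameters. All are non-negative, and we assume throughout that $S>c$ and $V>0$. Put
\[
t=\frac12\Bigl(1-\frac cS\Bigr),\qquad
t_i=\frac12\Bigl(1-\frac c{k_iS}\Bigr),\qquad
\theta=\frac c{S+P},\qquad
\tau_n=\max\Bigl\{h(t),\,t-\sqrt{2/n}\Bigr\}.
\]
The function $h$ is increasing on $[0,1]$, and $0<h(t)\le t\le t_i\le\frac12$.

\begin{table}[h]\centering
\begin{tabular}{|c|c|l|}
\hline
Here & In \cite{FGM} & Meaning\\ \hline
$S$ & $\mathit{WB_A}$ & reward received by a worker\\
$P$ & $\mathit{WP_C}$ & fine on a worker found cheating\\
$c$ & $\mathit{WC_T}$ & cost of the task, borne once by each honest group\\
$A$ & $\mathit{MC_A}$ & cost to the master of one reward\\
$V$ & $\mathit{MC_V}$ & cost of verifying\\
$B$ & $\mathit{MB_R}$ & value of the correct result\\
$D$ & $\mathit{MP_W}$ & damage from accepting a wrong result\\ \hline
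\end{tabular}
\caption{Payoff parameters}\label{tab}
\end{table}

A master that verifies obtains the result unless everybody cheated. Its payoff is $B\,\mathbf 1[F<n]-A(n-F)-V$. Without verification its payoff is $B-A(n-F)$ if $F<n/2$, and $-D-AF$ otherwise. The gain from verifying at $x$ is therefore
\begin{equation}\label{eq:gain}
f(x)g(x)-V,\qquad\text{where } g(x)=D+B\,\mathbf 1[F<n]+A(2F-n).
\end{equation}
We use only that $D\le g(x)\le D+B+nA$ whenever $f(x)=1$.

\section{Equilibria Analysis}\label{sec:eq}

Let $\Delta_i$ be the expected payoff of group $i$ from cheating minus that from being honest, divided by $k_i$. At profile $x$, a cheater receives $Sr(x)-P(1-u(x))$ in expectation, and an honest worker receives $S(1-r(x))$. Dropping the fine gives
\begin{equation}\label{eq:delta}
\Delta_i\le \frac c{k_i}-S\bigl(1-2r_i(q)\bigr)=2S\bigl(r_i(q)-t_i\bigr),
\end{equation}
with equality if there is never any verification. Hence, in an equilibrium of either game,
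\begin{equation}\label{eq:cheat}
q_i>0\quad\Longrightarrow\quad f_i(q)\ge r_i(q)\ge t_i .
\end{equation}
In words, a group cheats only if replacing its decision by a fair coin would leave the master wrong with probability at least $t_i$. We now bound the effect that one such coin can have.

\subsection{Weighted Majorities}

Call $\phi$ a \emph{quota function} if $\phi(x)=\mathbf 1[\sum_i w_ix_i\ge T]$, where $w_i\ge0$ and $T>\frac12\sum_iw_i$. A set of coordinates \emph{wins} if its weight is at least $T$. Two disjoint sets cannot both win. Coordinate $j$ is \emph{pivotal} if, given the other coordinates, changing $x_j$ changes $\phi$. The function $f$ is a quota function with weights $k_i$.

We use the Erd\H{o}s--Ko--Rado theorem~\cite{EKR}: if $1\le s\le N/2$, a pairwise intersecting family of $s$-subsets of an $N$-set contains at most a fraction $s/N$ of all $s$-subsets. Part (a) below is its well-known biased form (see~\cite{Fri}).

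\begin{lemma}\label{le:basic}
Let $\phi$ be a quota function and $q\in[0,\frac12]^\ell$.
\begin{itemize}
\item[(a)] $\phi(q)\le\max_i q_i$.
\item[(b)] If $\ell\ge2$ and $j$ has least weight, then $\phi_j(q)\le\max_{i\ne j}q_i$.
\item[(c)] If $i\ne j$, then $\phi(q)\ge\phi_i(q)+\phi_j(q)-\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from (b) by adding a coordinate of weight zero.

For (b), by monotonicity we may assume that the $N=\ell-1$ coordinates other than $j$ all have the same probability $y\le\frac12$. Let $a_s$ be the expectation of $\phi$ when $x_j$ is fair and the other coordinates equal to $1$ form a uniformly random $s$-set. Since complementary sets cannot both win, $a_s+a_{N-s}\le1$.

Let $s<N/2$. Suppose that $X$ and $Y$ are disjoint $s$-sets avoiding $j$ and that both $X\cup\{j\}$ and $Y\cup\{j\}$ win. There is some $i\notin X\cup Y\cup\{j\}$. As $w_i\ge w_j$, the set $Y\cup\{i\}$ wins, although it is disjoint from $X\cup\{j\}$. This contradiction shows that $a_0=0$ and, by Erd\H{o}s--Ko--Rado, that $a_s\le s/N$.

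Thus $b_s=a_s-s/N$ satisfies $b_s\le0$ and $b_{N-s}\le-b_s$ for all $s\le N/2$. The numbers $\lambda_s=\binom Ns y^s(1-y)^{N-s}$ satisfy $\lambda_s\ge\lambda_{N-s}$ in this range. Hence
\[
\phi_j(q)-y=\sum_{s=0}^N\lambda_sb_s\le\sum_{s<N/2}(\lambda_s-\lambda_{N-s})b_s\le0 .
\]

For (c), the expression $\phi-\phi_i-\phi_j+\frac12$ is affine in each of $q_i$ and $q_j$, so it suffices to check $q_i,q_j\in\{0,\frac12\}$. If $q_i=\frac12$, it equals $\frac12-\phi_j$, which is non-negative by (a). The case $q_j=\frac12$ is symmetric. If $q_i=q_j=0$, it equals $\frac12\bigl(1-\phi(1,0,q')-\phi(0,1,q')\bigr)$, where $q'$ lists the remaining probabilities. This is smallest when $q'=(\frac12,\dots,\frac12)$. There it is non-negative, because $\phi(1,0,z)+\phi(0,1,\bar z)\le1$ for all $z$.
\end{proof}

The next inequality is the main tool. It is an equality for the majority of three coordinates with equal probabilities.

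\begin{lemma}\label{le:cubic}
Let $\phi$ be a quota function, $\ell\ge2$ and $q\in[0,\frac12]^\ell$. If coordinate $j$ has both least weight and greatest probability, then $\phi(q)\ge h(\phi_j(q))$.
\end{lemma}

\begin{proof}
Let $s=\phi_j(q)$. Let $y=q_i$ be the greatest probability among the coordinates other than $j$. By Lemma~\ref{le:basic}(b), $s\le y\le q_j$. We may assume $y>0$, since otherwise $s=0$. Let $b$ be the probability that $\phi=1$ when $x_j$ is set to $0$, and let $2d$ be the probability that $j$ is pivotal. Then
\begin{equation}\label{eq:sd}
s=b+d,\qquad \phi(q)=s-(1-2q_j)d\ge s-(1-2y)d .
\end{equation}

Substituting $x_i$ for $x_j$ gives a quota function of $\ell-1$ coordinates. Applying Lemma~\ref{le:basic}(a) to it yields
\[
b+\Pr[j\text{ pivotal},\ x_i=1]\le y .
\]
If $j$ is pivotal and $x_i=0$, then switching $x_i$ to $1$ produces a set that wins without $j$, because $w_i\ge w_j$. This map is injective and multiplies probabilities by $y/(1-y)$. Therefore
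\[
\Pr[j\text{ pivotal},\ x_i=0]\le b(1-y)/y .
\]
Adding the two bounds gives $2dy\le y^2+b(1-2y)$. Substituting $b=s-d$, we obtain
\begin{equation}\label{eq:d}
d\le y^2+s(1-2y)=s(1-s)+(y-s)^2 .
\end{equation}

Since $s-h(s)=s(1-s)(1-2s)$, by \eqref{eq:sd} it remains to prove $(1-2y)d\le s(1-s)(1-2s)$. If $y\ge2s$, then $d\le s$ gives
\[
(1-2y)d\le(1-4s)s\le s(1-s)(1-2s).
\]
Otherwise $z=y-s$ satisfies $0\le z\le s\le2s(1-s)$, and \eqref{eq:d} gives
\[
(1-2y)d\le(1-2s-2z)\,s(1-s)+z^2\le s(1-s)(1-2s).\qedhere
\]
\end{proof}

We can now show that cheating is never rare.

\begin{lemma}\label{le:gap}
Suppose that there is no majority group, that $q\ne0$, and that $f_i(q)\ge t_i$ whenever $q_i>0$. Then $f(q)\ge\tau_n$.
\end{lemma}

\begin{proof}
Let $\mu=f(q)$ and $\gamma=t-\mu$. Since $\tau_n\le t$, we may assume $\gamma>0$. Let $J=\{i:q_i>0\}$, and let $I_i$ be the probability that $i$ is pivotal. For $i\in J$,
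\[
(\tfrac12-q_i)I_i=f_i(q)-\mu\ge\gamma .
\]
Hence $q\in[0,\frac12)^\ell$, and $I_i\ge2\gamma$ for $i\in J$. Also $|J|\ge2$: if $J=\{i\}$, then $f_i(q)=0$, because group $i$ is not a majority.

For distinct $i,j\in J$, Lemma~\ref{le:basic}(c) gives
\begin{equation}\label{eq:pair}
\mu\ge\frac12-\frac c{2S}\Bigl(\frac1{k_i}+\frac1{k_j}\Bigr).
\end{equation}
If both sizes were at least $2$, this would give $\mu\ge t$. So all groups in $J$, with at most one exception, are singletons. Fix a singleton $j\in J$.

\emph{Proof that $\mu\ge h(t)$.} Let $i$ maximize $q_i$. If $k_i=1$, Lemma~\ref{le:cubic} gives $\mu\ge h(f_i(q))\ge h(t)$. If $k_i\ge2$, then $2t_i\ge t+\frac12$. Moreover $q_i\ge f_j(q)\ge t$ by Lemma~\ref{le:basic}(b). Each value of $x_i$ has probability at least $q_i$, so
\[
\mu\ge2q_if_i(q)\ge t\,(t+\tfrac12)=h(t)+2t\,(t-\tfrac12)^2\ge h(t).
\]

\emph{Proof that $\gamma\le\sqrt{2/n}$.} Let $K$ be the largest size of a group in $J$. By \eqref{eq:pair}, $\gamma\le1/(2K)$. If $K\ge n/4$, then $\gamma\le2/n\le\sqrt{2/n}$. Otherwise a cheating majority requires more than $n/4$ cheating singletons, and Markov's inequality gives $\mu\le\frac4n\sum_iq_i$. On the other hand, the functions $(x_i-q_i)/\sqrt{q_i(1-q_i)}$, $i\in J$, are orthonormal, and their inner products with $f$ are $\sqrt{q_i(1-q_i)}\,I_i$. By Bessel's inequality,
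\[
\mu\ge\sum_{i\in J}q_i(1-q_i)I_i^2\ge2\gamma^2\sum_iq_i .
\]
Comparing the two bounds gives $\gamma^2\le2/n$.
\end{proof}

\subsection{Game \game: A Blind Master}

\begin{theorem}\label{th:blind}
Let $0<V<\tau_nD$. Suppose that there is no majority group (so $p_0=0$ is allowed), or that the majority group has size $k$ with $p_0k>\theta$. Then the blind game has exactly one Nash equilibrium. In it every group is honest and the master never verifies voluntarily.
\end{theorem}

\begin{proof}
Let $p\ge p_0$ be the total probability of verification. A majority group $i$ is always on the winning side, so $\Delta_i=c/k_i-p(S+P)<0$ whatever the others do. Any other group receives at most $0$ by cheating against an honest majority, and $k_iS-c>0$ by being honest. At $q=0$, voluntary verification loses $V$. Thus the stated profile is an equilibrium, and it is the only one with $q=0$. These observations also give uniqueness when there is a majority group.

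Suppose that there is none, and consider an equilibrium with $q\ne0$. By \eqref{eq:cheat}, $r$ is not identically zero, so $p<1$. Hence not verifying is a best response, and \eqref{eq:gain} gives $Df(q)\le V$. But \eqref{eq:cheat} and Lemma~\ref{le:gap} give $f(q)\ge\tau_n$, a contradiction.
\end{proof}

\subsection{Game \game: An Informed Master}

An informed master weighs each group by how predictable its behavior is, whatever its size. This is why a majority group stops being an obstacle. For $q\in(0,1)^\ell$, let $\pi(x)$ be the probability of profile $x$. Call the rule $u$ \emph{$\delta$-cautious at $q$} if
\begin{equation}\label{eq:cautious}
r(x)>0\quad\Longrightarrow\quad \pi(x)\le\delta\bigl(\pi(x)+\pi(\bar x)\bigr).
\end{equation}
That is, an answer goes unverified only if its posterior probability of being wrong is at most $\delta$. Put $\tau^*=t$ if $S+P>2c$, and $\tau^*=h(t)$ otherwise. We show that, against a cautious master, the least predictable group strictly prefers honesty.

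\begin{lemma}\label{le:weak}
Let $\ell\ge2$ and $0<\delta<\tau^*$. There is an $\eta>0$, depending only on $\delta,S,P,c$, with the following property. If $u$ is $\delta$-cautious at $q\in(0,1)^\ell$ and $j$ minimizes $|q_j-\frac12|$, then $\Delta_j\le-\eta$.
\end{lemma}

\begin{proof}
Let $y_i=\min\{q_i,1-q_i\}$ and $w_i=\ln\frac{1-y_i}{y_i}$. Let $\xi_i$ indicate that group $i$ takes its less likely action, with ties broken arbitrarily. Then $\ln(\pi(\bar x)/\pi(x))=\sum_iw_i(2\xi_i-1)$. So the inequality in \eqref{eq:cautious} is equivalent to
\begin{equation}\label{eq:quota}
\sum_iw_i\xi_i\ge\frac12\sum_iw_i+\frac12\ln\frac{1-\delta}\delta .
\end{equation}
As $\delta<\frac12$, the indicator $\phi(\xi)$ of \eqref{eq:quota} is a quota function. Coordinate $j$ has least weight and greatest probability $y_j$. We have $r(x)\le\phi(\xi)$, and making $x_j$ fair is the same as making $\xi_j$ fair. Thus \eqref{eq:delta} gives
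\begin{equation}\label{eq:phi}
\Delta_j\le2S\bigl(\phi_j(y)-t\bigr).
\end{equation}

\emph{Case 1: $S+P\le2c$.} At most one profile of each split has $\phi=1$, and it carries at most a fraction $\delta$ of the probability of that split. So $\phi(y)\le\delta$. By Lemma~\ref{le:cubic}, $\phi_j(y)\le h^{-1}(\delta)<t$. Hence $\Delta_j\le-2S(t-h^{-1}(\delta))$.

\emph{Case 2: $S+P>2c$ and $y_j\le\delta$.} By Lemma~\ref{le:basic}(b), $\phi_j(y)\le\delta$. Hence \eqref{eq:phi} gives $\Delta_j\le-2S(t-\delta)$.

\emph{Case 3: $S+P>2c$ and $y_j>\delta$.} Condition on how the other groups divide into two sides $X$ and $Y$, one of which may be empty. One side cheats and the other is honest. Name them so that the conditional probability $\alpha$ that $X$ is the cheating side is at most $\frac12$. The master sees one of two splits, according to whether $j$ joins $X$ or $Y$.

In either split, the posterior odds that $Y$ is the cheating side are at least
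\[
\frac{1-\alpha}{\alpha}\cdot\frac{y_j}{1-y_j}>\frac\delta{1-\delta}.
\]
So the answer of $Y$ is never accepted unverified: the master either verifies or accepts the answer of $X$. Let $v$ and $v'$ be the probabilities of the latter when $j$ joins $X$ and $Y$, respectively. For a member of group $j$, the conditional expected payment from cheating minus that from honesty is
\[
\alpha\bigl(vS-(1-v)P\bigr)-(1-\alpha)(1-v')P-(1-\alpha)S-\alpha(1-v')S .
\]
This is affine in $(v,v')$. Its values at $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ are
\[
-(S+P),\qquad-(1-\alpha)(S+P),\qquad-\alpha P-(1-\alpha)S,\qquad-(1-2\alpha)S,
\]
and it is a convex combination of them in which the last has weight $vv'$. The first three are at most $-\min\{S,(S+P)/2\}$. If $vv'>0$, the posterior probability that $X$ cheats is at most $\delta$ in both splits. Then $\alpha$, an average of these two posteriors, is at most $\delta$ as well. Removing the conditioning and adding the saved cost $c/k_j\le c$, we get
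\[
\Delta_j\le c-\min\bigl\{(1-2\delta)S,\ (S+P)/2\bigr\}.
\]
This is negative because $\delta<t$ and $S+P>2c$.
\end{proof}

\begin{theorem}\label{th:informed}
Let $0<V<\tau^*D$. Suppose that there are at least two groups (so $p_0=0$ is allowed), or that $p_0n>\theta$. Then the informed game has a sequential equilibrium. In every sequential equilibrium all groups are honest and, on the equilibrium path, the master does not verify voluntarily.
\end{theorem}

\begin{proof}
Every finite game with perfect recall has a sequential equilibrium~\cite{KW}. Consider any one, with strategies $(q,u)$. It suffices to show $q=0$: the master is then sure that unanimous answers are correct, and it strictly prefers not to verify them. If $\ell=1$, then $\Delta_1\le c/n-p_0(S+P)<0$, and we are done. Assume $\ell\ge2$.

Fix $\delta$ with $V/D<\delta<\tau^*$, and let $q^{(m)}\to q$ be the sequence that defines the beliefs. By \eqref{eq:gain}, at each split with $u>0$ the master believes the majority to be wrong with probability at most $V/D$. There are finitely many splits, so $u$ is $\delta$-cautious at $q^{(m)}$ for all large $m$. Pass to a subsequence on which the same $j$ minimizes $|q_j^{(m)}-\frac12|$. By Lemma~\ref{le:weak} and continuity, $\Delta_j\le-\eta$ at $(q,u)$. Hence $q_j=0$. By the choice of $j$, every $q_i$ is then $0$ or $1$, so $q$ is a pure profile $x$.

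Fix a large $m$, and let $w_i$ be the weights in \eqref{eq:quota} for $q^{(m)}$. At $x$ every group takes its more likely action, so \eqref{eq:quota} fails and $r(x)=0$. Suppose that some group $i$ cheats in $x$. Let $x'$ be obtained from $x$ by making $i$ honest. By \eqref{eq:cheat}, $r(x)+r(x')\ge2t$, so $r(x')>0$. At $x'$ only group $i$ takes its less likely action, so \eqref{eq:quota} shows that $w_i$ exceeds half of the total weight. But $r(x')>0$ also implies that another group $i'$ cheats in $x$. By the same argument $w_{i'}$ exceeds half of the total weight, which is impossible.
\end{proof}

\subsection{Tightness of the Conditions}

\begin{claim}\label{cl:sharp}
Let $p_0=0$ and let all groups be singletons. In each of the following cases there is an equilibrium (sequential in case (c)) in which a wrong answer is accepted with positive probability.
\begin{itemize}
\item[(a)] The master is blind, $n=3$ and $V\ge h(t)(D+B+3A)$.
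\item[(b)] The master is blind, $n\ge3$ and $V\ge t\,(D+B+nA)$.
\item[(c)] The master is informed, $n=3$ and $V\ge t\,(D+B+3A)$.
\end{itemize}
\end{claim}

\begin{proof}
The function $s\mapsto f_1(s,\dots,s)$ is continuous, vanishes at $0$, and equals $\frac12$ at $\frac12$. Choose $s\in(0,\frac12]$ where it equals $t$. Let every worker cheat with probability $s$, and let the master never verify. Equality holds in \eqref{eq:delta}, so all workers are indifferent. Since $f(q)\le f_1(q)=t$, \eqref{eq:gain} shows that the master best-responds in case (b). For $n=3$ we have $s=t$ and $f(q)=h(t)$, which gives (a). For (c), the posterior probability that the majority is wrong is $t$ at a two-to-one split, and $t^3/(t^3+(1-t)^3)\le t$ at unanimity.
\end{proof}

Taking $D$ large compared with $B+nA$, we see that the constants $\tau_3=h(t)$ in Theorem~\ref{th:blind} and $t$ in Theorem~\ref{th:informed} cannot be increased at $n=3$. For every odd $n\ge3$, the best constant in Theorem~\ref{th:blind} lies between $t-\sqrt{2/n}$ and $t$.

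\begin{claim}\label{cl:limits}
\begin{itemize}
\item[(a)] The blind game has no honest equilibrium if a majority group of size $k$ has $p_0k<\theta$. The informed game has none if $\ell=1$ and $p_0n<\theta$.
\item[(b)] Suppose that the master commits to a verification rule, possibly dependent on the split, under which honesty is the only equilibrium of $n$ singleton groups. Then it verifies unanimous answers with probability greater than $\theta$.
\end{itemize}
\end{claim}

\begin{proof}
(a) In an honest equilibrium the master does not verify voluntarily on the path. A deviation by the group in question does not change what the master observes. So a group of size $k$ gains $c-p_0k(S+P)>0$ by cheating.

(b) Suppose that unanimous answers are verified with probability $p\le\theta$. When everybody cheats, each worker receives $S-p(S+P)\ge S-c$. An honest worker receives at most $S-c$. So universal cheating is an equilibrium.
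\end{proof}

Part (b) explains why commitment is expensive. Universal honesty and universal cheating look alike, so a fixed rule must verify equally often in both. A master that best-responds would verify in the second situation and need not do so in the first.

\section{Algorithmic Mechanisms}\label{sec:mech}

Algorithm~\ref{alg} is the protocol of~\cite{FGM} with the announced probability turned into a lower bound. Under the hypotheses of Theorem~\ref{th:blind} or Theorem~\ref{th:informed}, it returns the correct result with probability $1$ in every equilibrium. The master's expected cost is $nA+p_0V$.

\begin{algorithm}[h]
send the task, the payoff parameters and the floor $p_0$ to $n$ workers\;
collect the answers\;
with probability $p_0$ verify; otherwise verify only if this maximizes the master's expected payoff\;
\eIf{the answers were verified}{reward the honest workers, fine the others, and keep a correct answer if there is one\;}{accept and reward the majority\;}
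\caption{Master with discretionary verification}\label{alg}
\end{algorithm}

\subsection{SETI-like Scenario}

Volunteers compute at no cost, so $c=\theta=0$ and $\tau_n=\tau^*=\frac12$. If $V<D/2$, three workers and $p_0=0$ suffice. A blind master needs the three to be independent. An informed master needs only that they do not all collude. With the same reward model, the committed mechanism of~\cite{FGM} verifies with probability above $S/(P+2S)$. With other reward models,~\cite{FGM} already attains an arbitrarily small positive probability. What is gained in this scenario is thus that no promise to verify is needed.

\subsection{Contractor Scenario}

Here $A=S>c>0$. For given payments, the always-correct mechanisms of~\cite[Section 4.2.1]{FGM} are cheapest with one worker. Up to an arbitrarily small term, they cost
\[
\min\{S+\theta V,\ c+cV/S\}\ \ge\ \theta V .
\]
By Claim~\ref{cl:limits}(b), no fully committed rule with our payments removes the term $\theta V$. Those mechanisms work for every partition, so for a fair comparison we use a floor.

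A majority group has at least $(n+1)/2$ members. Hence any $p_0>2\theta/(n+1)$ meets the condition of Theorem~\ref{th:blind} for all partitions. Let $n+1$ be the least even integer that is at least $z=\sqrt{2\theta V/S}$. Then $nS\le(z+1)S$ and $2\theta V/(n+1)\le zS$. For an informed master any $p_0>\theta/n$ suffices. In that case let $n$ be the least odd integer that is at least $z'=\sqrt{\theta V/S}$, so that $nS\le(z'+2)S$ and $\theta V/n\le z'S$. This proves the following.

\begin{theorem}\label{th:cost}
In the contractor scenario, let $0<V<h(t)D$ and $\varepsilon>0$. There are $n$ and $p_0$ such that, for every partition of the workers into groups, every Nash equilibrium of the blind game yields the correct result with probability $1$, at expected cost at most
\[
S+2\sqrt{2S\theta V}+\varepsilon .
\]
For an informed master and $0<V<\tau^*D$, the same holds for every sequential equilibrium, with cost at most $2S+2\sqrt{S\theta V}+\varepsilon$.
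\end{theorem}

For example, take $c=1$, $S=2$, $P=8$, $V=10^4$ and $D=10^5$. Then $\theta=V/D=1/10$ and $h(t)=5/32$. Full commitment costs about $1002$. A blind master with $31$ workers and a floor just above $1/160$ pays less than $125$, under any collusion. An informed master with three workers who do not all collude pays $6$.

\subsection{Computational Issues}

Checking the conditions on the payoffs and choosing $n$ and $p_0$ take a constant number of arithmetic operations and square roots. No equilibrium has to be computed on the path of play, since honesty without voluntary verification is the outcome for all admissible partitions. For the informed master, the response to a disagreement, which occurs only off the path, may depend on the partition and on the equilibrium.

\section{Conclusions}\label{sec:conc}

When computing is costly, majority rewards alone admit a cheating equilibrium, and uncommitted verification of a single worker admits no honest one. Together, below the thresholds found here and with the stated limits on collusion, they leave only honest play and require no verification.

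Independence between groups is essential. Suppose that $p_0=0$, that there is no majority group, and that all groups see a coin hidden from a blind master. They can then cheat together with any probability up to $V/(D+nA)$, and by \eqref{eq:gain} the master does not gain by verifying. Under arbitrary correlation, \eqref{eq:gain} still bounds the probability of accepting a wrong answer by $V/D$, but uniqueness is lost. Likewise, our theorems concern each fixed partition, and make no claim about Bayesian games in which the partition is random.

Three questions remain open. The first is the exact constant for the blind master when $n\ge5$; we conjecture that it is attained when all groups are singletons. The second is the threshold for a master that sees only the vote count. The third is whether the results survive when cheaters choose among several wrong answers and groups may divide their votes.

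\end{document}
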